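# Testing Bayesian Networks without Balancedness: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identity testing of Bayesian networks over $\{0,1\}^n$ with a known graph of in-degree $d$. Canonne, Diakonikolas, Kane and Stewart showed that the sample complexity is $\Theta(2^{d/2}\sqrt n/\epsilon^2)$ when the reference network is *balanced*. Without that assumption, the best known upper bound was $\tilde O(2^{d/2}n/\epsilon^2)$. We prove that
$$O\left(2^{d/2}\left(\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}}{\epsilon^{4/3}}\right)\right)$$
samples suffice for every reference network. This is optimal up to a constant factor for $3n^{1/3}\log n\le d<n/2$, and up to a factor $n^{o(1)}$ for $(\log n)^{\omega(1)}\le d<n/2$. For constant $d\ge2$ and constant $\epsilon$, we place the sample complexity between $n^{1/2+\Omega(1)}$ and $\tilde O(n^{4/7})$.

## 1 Introduction

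### 1.1 Background

An identity tester receives the description of a distribution $Q$ and samples from a distribution $P$. It must tell $P=Q$ from $\|P-Q\|_1>\epsilon$. Over $\{0,1\}^n$ this takes $\Theta(2^{n/2}/\epsilon^2)$ samples [Pan08, VV14], so high-dimensional testing is feasible only under structural assumptions.

Canonne, Diakonikolas, Kane and Stewart [CDKS17] considered Bayesian networks (Bayes nets) on a known graph of in-degree $d$. Learning such a network takes $\tilde\Theta(2^dn/\epsilon^2)$ samples. Their main theorem tests identity with $O(2^{d/2}\sqrt n/\epsilon^2)$ samples, provided that $Q$ is balanced in two senses:

1. every conditional probability is $\tilde\Omega(1/\sqrt n)$ away from $0$ and $1$;
2. every configuration of the parents of every node has probability $\tilde\Omega(d\epsilon^2/\sqrt n)$.

### 1.2 This Work: Testing against an Arbitrary Bayes Net

The first condition excludes deterministic relations between variables. The second excludes rare events, and it confines $d$ to $O(\log(n/\epsilon))$. This leads to the following question.

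**Question 1.** *How many samples does identity testing take when the graph is known and $Q$ is arbitrary? Is the dependence on the dimension still sublinear?*

We show that it is sublinear. Among bounds of the form $2^{d/2}n^{\alpha}\,\mathrm{poly}(1/\epsilon)$, the best exponent is exactly $\alpha=2/3$.

### 1.3 Related Work

**Known structure.** Product distributions can be tested with $O(\sqrt n/\epsilon^2)$ samples and no balancedness [CDKS17, DP17], and [BGKV21] extends this to larger alphabets. For general graphs, the Hellinger subadditivity of Daskalakis and Pan [DP17], combined with the tester of [DKW18], gives $\tilde O(2^{d/2}n/\epsilon^2)$. The recent paper [CPSY26] lists this as the strongest known bound. It is linear in $n$, so for constant $d$ it saves essentially nothing over learning.

**Unknown structure.** If the graph of $P$ is not given, $\Omega(2^{d/2}n/\epsilon^2)$ samples are necessary for $d$ up to a small multiple of $\log n$ [CDKS17, BCY22]. Upper bounds for this setting appear in [CY24, CPSY26].

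**Kernel tests.** Our statistics are maximum mean discrepancies [GBR+12]. Adapting the kernel to the null distribution is a known idea in nonparametric testing [BLY21]. Our contribution is the choice of kernels for Bayes nets.

### 1.4 Basic Notation and Definitions

We fix a DAG with nodes $1,\dots,n$ in topological order. A *configuration* $k$ of node $i$ is an assignment to its parents, and $\Pi_k\subseteq\{0,1\}^n$ is the event that this assignment occurs. There are $N\le2^dn$ configurations in all. Bayes nets $P,Q$ on the DAG are specified by the probabilities $p_k,q_k$ that $x_i=1$, given a prefix $x_{<i}$ satisfying $\Pi_k$. We write
$$v_k=q_k(1-q_k),\qquad\Delta_k=|p_k-q_k|.$$

*Testing identity* means distinguishing $P=Q$ from $\|P-Q\|_1>\epsilon$ with probability $2/3$, where $0<\epsilon\le1$ and both networks are on the given DAG. Logarithms are binary, and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$.

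## 2 Our Results and Techniques

### 2.1 Main Results

Our first result removes both balancedness conditions.

**Theorem 1 (Testing Identity of Arbitrary Fixed-Structure Bayes Nets).** *For every DAG with $n$ nodes and in-degree at most $d$, and every Bayes net $Q$ on it, identity to $Q$ can be tested with $O\big(2^{d/2}(\sqrt n/\epsilon^2+n^{2/3}/\epsilon^{4/3})\big)$ samples.*

The first term is necessary for all $d<n/2$ and all small $\epsilon$ [CDKS17, Theorem 1]. It dominates when $\epsilon\le n^{-1/4}$, so in that range balancedness can be dropped at no cost in samples. The second term is necessary too.

**Theorem 2 (Matching Lower Bound).** *Let $n$ be sufficiently large and $\epsilon$ at most a small absolute constant. In each case below, there is a Bayes net $Q$ on a known DAG of in-degree at most $d$ for which testing identity requires the stated number of samples.*

1. *If $3n^{1/3}\log n\le d<n/2$, it requires $\Omega\big(2^{d/2}(\sqrt n/\epsilon^2+n^{2/3}/\epsilon^{4/3})\big)$.*
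2. *If $\beta>0$ and $(\log n)^{C_\beta}\le d<n/2$, it requires $\Omega\big(2^{d/2}(\sqrt n/\epsilon^2+n^{2/3-\beta}/\epsilon^{4/3})\big)$. Here $C_\beta$ depends only on $\beta$.*

For low degree one can do better than $n^{2/3}$, but a polynomial loss over $\sqrt n$ remains.

**Theorem 3 (Low-Degree Bayes Nets).**

1. *Identity to any Bayes net with $N$ configurations can be tested with $O\big(\sqrt N/\epsilon^2+N^{4/7}\log^{1/7}(2N)/\epsilon^{8/7}\big)$ samples.*
2. *For an absolute constant $c>0$, testing identity on known DAGs of in-degree $2$ requires $\Omega(n^{1/2+c})$ samples, even for $\epsilon=1$.*

Both upper bounds follow from Theorem 4 below, which also contains the sample bound of [CDKS17] for identity testing.

These results concern sample complexity only. Our tester uses $2^n\times2^n$ matrices determined by $Q$, and unlike the tester of [CDKS17] it is not claimed to run in polynomial time. We do not treat closeness testing, and the exact exponent for constant $d\ge2$ remains open.

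### 2.2 Techniques

A chi-squared test weights configuration $k$ by $1/Q(\Pi_k)$. It fails if $P$ first makes $\Pi_k$ much less likely and then alters $p_k$. When $\Pi_k$ is rare, this depletion cannot be observed directly. The depletion of many configurations can be observed in aggregate, with noise that depends on how much they overlap.

We therefore split each rare configuration into a core, whose overlap with earlier cores is at most $\theta$, and a remainder. The heavy overlap gives each point of the remainder a natural neighbourhood inside $\Pi_k$, and we compare the point only with these neighbours. A maximal inequality shows that few points can lose their neighbourhoods undetected. The two parts cost about $\sqrt N\theta^{1/4}/\epsilon$ and $\sqrt{Nn/\theta}/\epsilon^2$ samples, and balancing them gives Theorem 1.

In the lower bounds, configurations are the edges of a hypergraph. The adversary deletes a small set of points so that every other point lies on an almost entirely deleted edge, much as in a Nikodym set. It then alters only those edges. The deletions are nearly uncorrelated, so collisions between samples do not reveal them.

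### 2.3 Organization

Section 3 states our tools, which are proved in Appendix A. Section 4 proves the upper bounds and Theorem 2. Section 5 proves the lower bound for in-degree two.

## 3 Preliminaries

**Kernels.** Let $Q$ have full support. Inner products are taken in $L^2(Q)$, and a kernel $K(x,y)$ acts by $Kf(x)=\mathbb E_{y\sim Q}K(x,y)f(y)$. Products of kernels are operator products, in which a function stands for multiplication by that function. We write $(g\otimes g)(x,y)=g(x)g(y)$ and
$$\|K\|_2^2=\mathbb E_{x,y\sim Q}K(x,y)^2,\qquad\operatorname{tr}K=\mathbb E_{x\sim Q}K(x,x),\qquad\operatorname{diag}K=\max_xK(x,x).$$
The symbol $\le$ is pointwise and $\preceq$ is the semidefinite order. On positive semidefinite kernels, all three quantities are monotone under $\preceq$.

The first lemma needs no bound on the variance under $P$.

**Lemma 1.** *Let $K\succeq0$ and $s>0$. For an arbitrary distribution $P$, put $f=P/Q-1$. Then $O\big(1+\|K\|_2/s+\sqrt{\operatorname{diag}K/s}\big)$ samples distinguish $P=Q$ from $\langle f,Kf\rangle\ge s$ with probability $0.99$.*

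The second is our maximal inequality. Its proof uses Stein's interpolation method [Ste56] and a standard minimax argument.

**Lemma 2.** *Let $M_k\succeq0$ be finitely many kernels with $0\le M_k\le H$, $M_k1\le1$ and $\sum_k\langle1,M_k1\rangle\le\Lambda$. Suppose that $\mathbb E_{x\sim Q}H(x,y)^2\le B$ for every $y$. Then there is a kernel $K$ with $0\preceq K\preceq2\sum_kM_k$ and $\|K\|_2\le2\sqrt{B\Lambda}$ such that, for every $f$,*
$$\mathbb E_Q\max_k(M_kf)^2\le\langle f,Kf\rangle .$$

**Relations between distances.** The next bounds are variants of classical ones for filtered spaces [KLS86].

**Lemma 3.** *Let $R,R'$ be distributions on $\{0,1\}^n$ under which $x_i=1$ has probability $r_i$, respectively $r_i'$, given $x_{<i}$.*

*(a) We have $d_{TV}(R,R')\le2\,\mathbb E_R\min\{1,\sum_i|r_i-r_i'|\}$.*

*(b) If $R$ has full support and $\psi_1\ge\dots\ge\psi_n>0$, with $\psi_i$ a function of $x_{<i}$, then*
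$$d_{TV}(R,R')^2\le64\,\mathbb E_R[1/\psi_n]\cdot\mathbb E_R\sum_i\psi_i\frac{(r_i-r_i')^2}{r_i(1-r_i)}.$$

We also use a known tester for product distributions.

**Fact 1** ([BGKV21, Theorem 2.3]). *Given an explicit product distribution on $\{0,1,\bot\}^N$ and samples from an unknown one, $O(\sqrt N/\eta^2)$ samples distinguish equality from Hellinger distance at least $\eta$, with probability $2/3$.*

## 4 Testing Identity of Arbitrary Fixed-Structure Bayes Nets

### 4.1 Identity Testing Algorithm

The cost of imbalance is governed by the expected number of rare configurations that one sample satisfies.

**Theorem 4.** *Fix $\rho>0$. Call $k$ rare if $Q(\Pi_k)<\rho$ and common otherwise, and let $\Lambda=1+\sum_{k\text{ rare}}Q(\Pi_k)$. Then identity to $Q$ can be tested with*
$$O\left(\frac{\log(2N)}{\rho}+\frac{\sqrt N}{\epsilon^2}+\frac{\sqrt N\,\Lambda^{1/6}}{\epsilon^{4/3}}\right)$$
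*samples.*

Since $\sum_kQ(\Pi_k)=n$, taking $\rho=1$ gives Theorem 1. Since $\Lambda\le1+N\rho$, taking $\rho=\epsilon^{8/7}N^{-4/7}\log^{6/7}(2N)$ gives Theorem 3(1). If $Q$ satisfies the second balancedness condition, we may take $\rho=\min_kQ(\Pi_k)$ and $\Lambda=1$. This recovers the bound of [CDKS17] without their first condition.

We now prove Theorem 4. Let $\eta=\epsilon/C_0$ for a large absolute constant $C_0$, and set
$$\gamma=\max\{1,(\Lambda\eta^4)^{1/6}\},\qquad\theta=\Lambda/\gamma^2,\qquad\tau=\eta/N,\qquad\delta=\eta/\Lambda.$$
Then $1\le\sqrt\theta\le\gamma^2/\eta^2$. The tester will use $m=O(\log(2N)/\rho+\gamma\sqrt N/\eta^2)$ samples.

**Preprocessing.** Move every $q_k\in\{0,1\}$ slightly into $(0,1)$, keeping the labels "rare" and "common". For a small enough move, $Q$ changes by at most $\min\{\epsilon/4,1/(100m)\}$ in total variation. Moreover, common configurations keep probability at least $\rho/2$, and $\sum_{k\text{ rare}}Q(\Pi_k)\le\Lambda$. So we may assume that $Q$ has full support, at the cost of halving $\epsilon$ and adding $0.01$ to the error probability.

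**Common configurations.** As in [CDKS17], we obtain independence by using only a prescribed number of occurrences of each configuration.

**Lemma 4.** *With $O(\log(2N)/\rho+\sqrt N/\eta^2)$ samples one can distinguish, with probability $0.99$, the case $P=Q$ from the case*
$$\sum_{k\text{ common}}Q(\Pi_k)\frac{\Delta_k^2}{v_k+\Delta_k}\ge\eta^2.\tag{1}$$

*Proof.* Let $\tilde P$ be the product distribution with one coordinate for each common $k$. That coordinate is a $\mathrm{Bern}(p_k)$ bit with probability $Q(\Pi_k)$, and $\bot$ otherwise. Define $\tilde Q$ likewise from $q_k$. The squared Hellinger distance between $\mathrm{Bern}(p_k)$ and $\mathrm{Bern}(q_k)$ is at least $\Delta_k^2/(16(v_k+\Delta_k))$. So (1) makes the squared Hellinger distance between $\tilde P$ and $\tilde Q$ at least $1-e^{-\eta^2/16}$. By Fact 1 and repetition, $m_1=O(\sqrt N/\eta^2)$ samples of $\tilde P$ detect this with probability $0.995$.

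View the samples of $P$ as generated from independent stacks of $\mathrm{Bern}(p_k)$ bits, with one bit read from stack $k$ whenever $\Pi_k$ occurs. Independently choose the $\bot$ entries of $m_1$ product samples, and fill the other entries from the tops of the same stacks. These are exact samples of $\tilde P$.

Draw $m_0=4m_1+O(\log(2N)/\rho)$ samples of $P$. Reject if they do not reveal all the needed bits, and otherwise run the product tester. The extra rejection cannot harm soundness. If $P=Q$, then by Chernoff and union bounds, with probability $0.995$ each stack needs at most $m_0Q(\Pi_k)/2$ bits and reveals at least that many. ∎

**Splitting the rare configurations.** From now on, sums over $k$ run over rare configurations. We construct kernels $\Sigma_i$ and loads $Z_i$ that depend only on the first $i$ coordinates, starting from $\Sigma_0=0$ and $Z_0=0$. Each $\Sigma_i$ will be nonnegative and positive semidefinite.

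For a rare configuration $k$ of node $i$, let $E_k=\Pi_k\cap\{Z_{i-1}\le1\}$. We use a capped form of matrix scaling [Sin64]. Consider functions $\omega$ of $x_{<i}$ that vanish off $E_k$ and take values in $(0,1]$ on $E_k$. Let $\omega_k$ be one that maximizes
$$\theta\,\mathbb E_Q[1_{E_k}\ln\omega]-\tfrac12\langle\omega,\Sigma_{i-1}\omega\rangle.$$
A maximizer exists because the objective tends to $-\infty$ as any value on $E_k$ tends to $0$. The first-order conditions say that $\omega_k(x)(\Sigma_{i-1}\omega_k)(x)\le\theta$, with equality wherever $0<\omega_k(x)<1$. Define the *core* $A_k$, its mass $\alpha_k$ and a kernel $M_k$ by
$$A_k=\{\omega_k=1\},\qquad\alpha_k=Q(A_k),\qquad M_k(x,y)=\omega_k(x)\Sigma_{i-1}(x,y)\omega_k(y)/\theta.$$
These depend only on the coordinates before $i$, and
$$\Sigma_{i-1}1_{A_k}\le\theta\ \text{ on }A_k,\qquad M_k1\le1,\qquad M_k1=1\ \text{ on }E_k\setminus A_k.\tag{2}$$
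In particular $0\preceq M_k\preceq\mathrm{Id}$, by Schur's test. Next put
$$g_k=\frac{1_{A_k}}{\sqrt{\alpha_k+\tau}},\qquad h_k=\frac{(x_i-q_k)1_{A_k}}{\sqrt{\alpha_kv_k+\tau}},\qquad u_k=\frac{(x_i-q_k)1_{E_k}}{\sqrt{v_k+\delta}}.$$
Summing over the rare configurations of node $i$, let
$$\Sigma_i=\Sigma_{i-1}+\sum_kg_k\otimes g_k,\qquad Z_i=Z_{i-1}+\sum_k\big(\tau g_k^2+\tau h_k^2+\delta1_{E_k}+\delta u_k^2\big).$$
Finally, write $\Sigma=\Sigma_n$ and $\psi_i(x)=N/(N+\Sigma_{i-1}(x,x))$.

**Claim 1.** *We have $Z_n\le5$, $\mathbb E_QZ_n\le4\eta$ and $\operatorname{tr}\Sigma\le N$. For every $x$,*
$$\mathbb E_{y\sim Q}\Sigma(x,y)^2\le3\theta\,\Sigma(x,x)\le15\theta N/\eta.$$
*Consequently $\psi_i\ge\eta/6$ and $\mathbb E_Q[1/\psi_n]\le2$.*

*Proof.* The load grows by at most $4$ at each node and stops growing once it exceeds $1$. Configuration $k$ adds at most $2\tau+2\delta Q(\Pi_k)$ to its mean, and at most $1$ to $\operatorname{tr}\Sigma$.

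Node $i$ changes the row $\Sigma_{i-1}(x,\cdot)$ only if $x$ lies in one of its cores $A_k$. In that case the diagonal entry grows by $1/(\alpha_k+\tau)$. By (2), the mean square of the row grows by
$$\frac{2(\Sigma_{i-1}1_{A_k})(x)}{\alpha_k+\tau}+\frac{\alpha_k}{(\alpha_k+\tau)^2}\le\frac{3\theta}{\alpha_k+\tau}.$$
Sum over $i$ and use $\tau\Sigma(x,x)\le Z_n(x)\le5$. ∎

**The kernels.** With $i$ denoting the node of $k$, define
$$K_1=\Sigma,\qquad K_2=\sum_kh_k\otimes h_k,\qquad K_3=\sum_ku_kM_k\psi_iM_ku_k.$$
Let $K_4$ be the kernel that Lemma 2 gives for the $M_k$, with $H=\Sigma/\theta$ and $B=15N/(\eta\theta)$. Its hypotheses hold by (2) and Claim 1, since $\langle1,M_k1\rangle\le Q(\Pi_k)$. All four kernels are positive semidefinite.

**Claim 2.** *The middle columns of the following table are upper bounds. The last column defines thresholds $s_j$.*

| $j$ | $\lVert K_j\rVert_2^2$ | $\operatorname{diag}K_j$ | $s_j$ |
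|---|---|---|---|
| 1 | $3\theta N$ | $5N/\eta$ | $\gamma$ |
| 2 | $N$ | $5N/\eta$ | $\eta^2/\gamma$ |
| 3 | $\gamma^2N$ | $25\gamma^2N/\eta^2$ | $\eta^2$ |
| 4 | $60\gamma^2N/\eta$ | $50\gamma^2N/\eta^2$ | $\eta$ |

*Proof.* Since $Z_n\le5$, the sums $\sum_kg_k^2$ and $\sum_kh_k^2$ are at most $5N/\eta$. Likewise, $\sum_k1_{E_k}$ and $\sum_ku_k^2$ are at most $5\Lambda/\eta$. We also have $M_k\psi_iM_k\preceq M_k$ and $M_k(x,x)\le1_{E_k}(x)\cdot5N/(\eta\theta)$. This gives all four diagonal bounds.

The norm bounds for $K_1$ and $K_4$ follow from Claim 1 and Lemma 2. For fixed $y$, the $k$-th summand of $K_2(x,y)$ or $K_3(x,y)$ is $(x_i-q_k)1_{\Pi_k}(x)$ times a function of $x_{<i}$. Such functions are orthogonal under $Q$ for distinct $k$, so the squared norms of the summands add. Each summand of $K_2$ has norm at most $1$. After we integrate out $x_i$ and $y_i$, the $k$-th summand of $K_3$ has squared norm at most
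$$\|M_k\psi_iM_k\|_2^2\le\operatorname{tr}(\psi_iM_k^2)\le\operatorname{tr}(\psi_iM_k)\le NQ(\Pi_k)/\theta.$$
Here we used $0\preceq M_k\psi_iM_k\preceq\mathrm{Id}$ and $\psi_i(x)\Sigma_{i-1}(x,x)\le N$. The sum over $k$ is at most $N\Lambda/\theta=\gamma^2N$. ∎

> **Algorithm 1 (Identity testing against an arbitrary Bayes net).**
>
> 1. Preprocess $Q$ and construct $K_1,\dots,K_4$.
> 2. Run the test of Lemma 4.
> 3. For $j=1,\dots,4$, run the test of Lemma 1 with $K_j$ and $s_j$.
> 4. Accept if all five tests accept, and reject otherwise.

**Sample complexity and completeness.** By Claim 2 and $\sqrt\theta\le\gamma^2/\eta^2$, each test in Step 3 uses $O(\gamma\sqrt N/\eta^2)$ samples. If $P=Q$, all five tests accept with probability at least $0.95$.

**Soundness.** It remains to show that a far $P$ crosses one of the five thresholds.

**Lemma 5.** *Let $F=P/Q$ and $f=F-1$. If (1) fails and $\langle f,K_jf\rangle<s_j$ for all $j$, then $d_{TV}(P,Q)=O(\eta)$.*

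*Proof.* On $\Pi_k$, the conditional mean of $x_i-q_k$ given $x_{<i}$ is $p_k-q_k$ under $P$ and $0$ under $Q$. The four hypotheses therefore give
$$\sum_k\frac{(P(A_k)-\alpha_k)^2}{\alpha_k+\tau}<\gamma,\qquad\sum_k\frac{P(A_k)^2\Delta_k^2}{\alpha_kv_k+\tau}<\frac{\eta^2}{\gamma},\tag{3}$$
$$\sum_k\frac{\Delta_k^2}{v_k+\delta}\,\mathbb E_Q\big[\psi_i(M_kF)^2\big]<\eta^2,\qquad\mathbb E_Q\max_k(M_kf)^2<\eta.\tag{4}$$

Given $x$ and $i$, let $k$ be the configuration of node $i$ that $x$ satisfies. Call step $i$ of $x$:

- *depleted* if $k$ is rare, $x\in A_k$ and $P(A_k)<\alpha_k/2$;
- *lost* if $k$ is rare and either $x\notin E_k$, or $x\in E_k\setminus A_k$ and $M_kF(x)<1/2$;
- *regular* otherwise.

The type of step $i$ depends only on $x_{<i}$.

*Depleted steps.* Let $\mathcal D$ be the set of $k$ with $P(A_k)<\alpha_k/2$. Each $k\in\mathcal D$ contributes at least $(\alpha_k-\tau)/4$ to the first sum in (3). Hence $\sum_{k\in\mathcal D}(\alpha_k+\tau)\le4\gamma+2\eta\le6\gamma$. Cauchy–Schwarz with the second sum gives
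$$\sum_{k\in\mathcal D}P(A_k)\Delta_k\le\sqrt6\,\eta.$$
Let $P'$ use the conditional probability $q_k$ at depleted steps and $p_k$ at all other steps. By Lemma 3(a), $d_{TV}(P,P')=O(\eta)$.

*Lost steps.* If $x$ has a lost step, then $Z_n(x)>1$ or, by (2), $\max_k|M_kf(x)|>1/2$. By Claim 1, (4) and Markov's inequality, this has $Q$-probability at most $8\eta$.

*Regular steps.* Give each regular step a slack
$$\sigma=\begin{cases}\Delta_k1[\Delta_k>v_k]&\text{if $k$ is common},\\ \tau/\alpha_k&\text{if }x\in A_k,\\ \delta&\text{if }x\in E_k\setminus A_k.\end{cases}$$
We treat the three cases using the failure of (1), the second sum in (3), and the first sum in (4), respectively. This gives
$$\mathbb E_Q\sum_{\text{regular}}\sigma\le2\eta^2+\eta+\eta\le4\eta,\qquad\mathbb E_Q\sum_{\text{regular}}\psi_i\frac{\Delta_k^2}{v_k+\sigma}\le(2+4+4)\eta^2.\tag{5}$$

Call a regular step *smooth* if $v_k\ge\sigma$, and *rough* otherwise. Let $P''$ use $p_k$ at smooth steps and $q_k$ at all other steps. Lemma 3(b), Claim 1 and (5) give $d_{TV}(Q,P'')=O(\eta)$.

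At a rough step, $\Delta_k\le\sigma+\Delta_k^2/(4\sigma)\le\sigma+\Delta_k^2/(v_k+\sigma)$. Since $\psi_i\ge\eta/6$, (5) gives $\mathbb E_Q\sum_{\text{rough}}\Delta_k\le64\eta$.

The conditional probabilities of $P'$ and $P''$ differ only at lost and rough steps. Apply Lemma 3(a) with $R=P''$, and move the expectation, whose integrand lies in $[0,1]$, from $P''$ to $Q$. We get
$$d_{TV}(P'',P')\le2\big(d_{TV}(P'',Q)+8\eta+64\eta\big)=O(\eta).$$
The triangle inequality finishes the proof. ∎

Choosing $C_0$ large enough proves Theorem 4.

### 4.2 Sample Complexity Lower Bound

We prove Theorem 2. The notation introduced in Section 4.1 is not used again.

**From hypergraphs to hard instances.** A *design* is a finite set $X$ of points and a family $\mathcal E$ of subsets, called edges. The edges are divided into $D$ colour classes, each of which partitions $X$. A *perturbation* is a random pair $(F,S)$, with $F:X\to[0,2]$ and $S\subseteq\mathcal E$, such that:

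- $\mathbb EF(x)=1$ for every $x$;
- every $x$ with $F(x)>0$ lies in at most one edge of $S$.

Fix a bias $\kappa\in(0,1]$. Following [CDKS17], we use a pointer to one of $G$ independent blocks. For each block, draw a pair $(F,S)$ and uniform signs $(\sigma_k)_{k\in\mathcal E}$. These choices define a distribution that outputs:

1. a uniform block and a uniform point $x\in X$;
2. a bit $A\sim\mathrm{Bern}(F(x)/2)$;
3. independently for each colour $c$, a sign $Y_c$ of mean $\kappa A\sigma_k1[k\in S]$, where $k=k_c(x)$ is the edge of colour $c$ through $x$.

Let $P$ be the product of $W$ independently drawn distributions of this kind. Let $Q$ be the same product with $F\equiv1$ and $S=\emptyset$. Define
$$\mathcal V=\frac1{|X|^2}\left(\sum_{x,x'}\operatorname{Cov}\big(F(x),F(x')\big)^2+\kappa^4\sum_{k\in\mathcal E}\sum_{x,x'\in k}\mathbb E\big[1_{k\in S}F(x)F(x')\big]^2\right).$$

**Lemma 6.** *If $m\le G/3$ and $m^2W\mathcal V\le G/100$, then $d_{TV}(\mathbb EP^{\otimes m},Q^{\otimes m})\le1/10$.*

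*Proof.* We use Ingster's second moment method [IS03]. Within one block, the likelihood ratio $L$ satisfies
$$L-1=(2A-1)(F(x)-1)+\kappa AF(x)\sum_c\sigma_{k_c(x)}1[k_c(x)\in S]\,Y_c.$$
For two independent draws of the block, the inner product of $L-1$ and $L'-1$ under the null is
$$\zeta=\frac1{|X|}\sum_x(F(x)-1)(F'(x)-1)+\frac{\kappa^2}{2|X|}\sum_{k\in S\cap S'}\sigma_k\sigma_k'\sum_{x\in k}F(x)F'(x).$$
Thus $|\zeta|\le3$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\mathcal V$. Take independent copies $\zeta_1,\dots,\zeta_G$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$1+\chi^2=\Big(\mathbb E\big(1+\tfrac1G\textstyle\sum_l\zeta_l\big)^m\Big)^W\le\big(\mathbb Ee^{m\zeta/G}\big)^{GW}\le e^{m^2W\mathcal V/G}.$$
The claim follows from $d_{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Parameters.** Take $\beta=0$ for part 1 of Theorem 2. For part 2, assume without loss of generality that $0<\beta\le1/10$. By [CDKS17, Theorem 1], it suffices to prove the bound
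$$\Omega\big(2^{d/2}n^{2/3-\beta/3}/\epsilon^{4/3}\big).\tag{6}$$
We may also assume that $\epsilon^4n^{1-2\beta}$ exceeds a large constant, since otherwise their bound implies (6).

Put $W=1$ and $\kappa=4\epsilon$. Let $t=2^s\ge4$ be the largest power of $4$ with $t^3\le\kappa^4(n/8)^{1-2\beta}$. Choose the integer $h$ with $n/8<t2^h\le n/4$. Then
$$2^{(1-2\beta)h}\ge t^2/\kappa^4,\tag{7}$$
and in particular $h\ge2s$. Write $a=2^{(1-\beta)h}\ge t^2$.

Identify the field $\mathbb F=\mathbb F_t$ with $\mathbb F_2^s$ as a vector space. It is also an affine plane over $\mathbb F_{\sqrt t}$, with $\sqrt t+1$ parallel classes of $\sqrt t$ *lines* each. Let $\mathcal F$ be the space of functions $\mathbb F\to\mathbb F_2$ of degree at most $e$ in the $s$ bits. Here $e=s$ if $\beta=0$, and $e=\lceil2/\beta\rceil$ otherwise. Let $\mathcal F_j\subset\mathcal F$ consist of the functions vanishing at $j$.

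**Claim 3.**

*(a) For every line $I$ there are $u_1,\dots,u_h\in\mathcal F$, all equal to $1$ on $I$, of which at most $\beta h$ are nonzero at any given $j\notin I$.*

*(b) There is an $\mathbb F_2$-linear map $\Psi:\mathbb F\to\mathbb F_2^h$ that sends every nonzero element to a word of weight greater than $\beta h$.*

*Proof.* (a) If $\beta=0$, take $u_b=1_I$. Otherwise we use the probabilistic polynomials of Razborov and Smolensky [Raz87, Smo87]. Let each $u_b$ be a product of $e$ independent uniform affine functions that equal $1$ on $I$. At $j\notin I$ each factor is a fair bit. So the condition fails at $j$ with probability at most $2^h2^{-e\beta h}\le2^{-h}<1/t$.

(b) At most $2^{0.47h}$ words have weight at most $h/10$. A random linear map therefore fails with probability at most $t2^{-0.53h}<1$. ∎

**The design.** Let $*$ denote the dual over $\mathbb F_2$. Edges are indexed by the vector space $\mathcal E=\mathbb F^2\times(\mathcal F^*)^h$, with elements $k=(\lambda,\mu,y_1,\dots,y_h)$. The point set is the disjoint union of the spaces $X_j=\mathbb F\times(\mathcal F_j^*)^h$ over $j\in\mathbb F$. The edge $k$ has one point in each $X_j$, namely
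$$\pi_j(k)=\big(\lambda j+\mu,\ y_1|_{\mathcal F_j},\dots,y_h|_{\mathcal F_j}\big).$$
Its colour is $(\lambda,y_1(1),\dots,y_h(1))$. Since $\mathcal F=\mathcal F_j\oplus\langle1\rangle$, each point lies in exactly one edge of each colour. So $D=t2^h$ and $|X|=|\mathcal E|/2^h$.

**Lemma 7.** *For every line $I$ there are a random set $S_I\subseteq\mathcal E$ and a random function $f_I:X\to\{1,0,-\frac1{t-1}\}$ with the following properties.*

1. *If $j\in I$, every $x\in X_j$ lies in exactly one edge of $S_I$ and has $f_I(x)=0$.*
2. *If $j\notin I$, every $x\in X_j$ that lies in an edge of $S_I$ has $f_I(x)=1$.*
3. *For every edge $k$, $\Pr[k\in S_I]=1/D$.*
4. *For every $x$, $\mathbb Ef_I(x)=0$ and $\sum_{x'}\mathbb E[f_I(x)f_I(x')]^2\le8/a^2$.*

*Proof.* Draw independent uniform maps $\Phi_1,\dots,\Phi_h:\mathbb F\to\mathbb F$ whose coordinates have degree at most $e-1$, and write $z$ for their argument. A functional $y_b$ acts on $\mathbb F$-valued functions coordinatewise, and this action is $\mathbb F$-linear. For $x=(w,y)\in X_j$ define
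$$\omega(x)=w+\sum_by_b\big((j+z)\Phi_b\big)\in\mathbb F.$$
This is well defined because the coordinates of $(j+z)\Phi_b$ lie in $\mathcal F_j$. Along an edge,
$$\omega(\pi_jk)=\Big(\lambda+\sum_by_b(\Phi_b)\Big)j+\mu+\sum_by_b(z\Phi_b).$$
So $\omega$ is constant on $k$ exactly when $\lambda=\sum_by_b(\Phi_b)$. Let $S_I$ consist of the edges on which $\omega$ takes a constant value $\omega_0$ and for which $y_b(u_b)=\Psi_b(\omega_0)$ for all $b$.

Let $j\in I$ and $x\in X_j$. For an edge of $S_I$ through $x$, the value $\omega_0=\omega(x)$ determines each $y_b(u_b)$. Since $u_b\notin\mathcal F_j$, this determines $y$, and then $\lambda$ and $\mu$. Conversely, these choices give an edge of $S_I$. Setting $f_I=0$ on $X_j$ gives property 1.

Now let $j\notin I$ and $T=\{b:u_b(j)=0\}$. For $\nu\in\mathbb F_2^T$, define linear functionals on $\mathbb F$ and on $X_j$ by
$$\xi_\nu=\sum_{b\in T}\nu_b\Psi_b,\qquad\chi_{j,\nu}(x)=\xi_\nu(\omega(x))+\sum_{b\in T}\nu_by_b(u_b).$$
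By Claim 3, the map $\nu\mapsto\xi_\nu$ is onto the dual of $\mathbb F$. Call $\nu$ *active* if $\xi_\nu\ne0$. There are $M=(1-1/t)2^{|T|}\ge a/2$ active vectors. Let $f_I(x)$ be the average of $(-1)^{\chi_{j,\nu}(x)}$ over the active $\nu$.

The corresponding averages over all $\nu$ and over the inactive $\nu$ are averages of a character over a group and a subgroup. They equal $(1,1)$, $(0,0)$ or $(0,1)$, so $f_I(x)$ is $1$, $0$ or $-1/(t-1)$. If $x$ lies in an edge of $S_I$, every $\chi_{j,\nu}(x)$ vanishes. This gives property 2.

Finally, translate $S_I$ by an independent uniform $k_0\in\mathcal E$, and translate $f_I$ on each $X_j$ by $\pi_jk_0$. Properties 1 and 2 are preserved. Property 3 holds because $|S_I|=|X_j|=|\mathcal E|/D$.

For property 4, note first that the functionals $\chi_{j,\nu}\circ\pi_j$ with $\nu$ active are nonzero and pairwise distinct. Indeed, the restriction to $y=0$ is $\xi_\nu(\lambda j+\mu)$, which determines $\xi_\nu$ and $j$. The remaining part $\sum_b\nu_by_b(u_b)$ then determines $\nu$. Averaging over $k_0$ shows that $\mathbb Ef_I=0$ and that points in different parts are uncorrelated. For $x,x'\in X_j$ with $j\notin I$, it gives
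$$\mathbb E[f_I(x)f_I(x')]=\frac1M\,\mathbb E_{\Phi,\ \nu\text{ active}}(-1)^{\chi_{j,\nu}(x+x')}.\tag{8}$$

For $\xi\ne0$, the bilinear form $(z,z')\mapsto\xi(zz')$ is nondegenerate. Hence $\xi((j+z)\Phi_b(z))=\sum_{l=1}^s(j_l+z_l)\phi_l(z)$, where the $\phi_l$ are independent uniform functions of degree at most $e-1$. Every member of $\mathcal F_j$ has this form, as one sees by expanding it in monomials of $j+z$. So the sum is uniform in $\mathcal F_j$.

It follows that $\chi_{j,\nu}$ in (8) is uniform among the functionals on $X_j$ that are nonzero on the coordinate $w$. Thus (8) equals $1/M$ if $x=x'$, equals $-1/(M(t-1))$ if the two points differ only in $w$, and vanishes otherwise. The sum of squares is at most $2/M^2\le8/a^2$. ∎

**The perturbation.** Choose a uniform parallel class $\mathcal P$, and apply Lemma 7 independently to its lines. Put
$$F=\prod_{I\in\mathcal P}(1-f_I),\qquad S=\bigcup_{I\in\mathcal P}S_I.$$
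Then $0\le F\le(1+\frac1{t-1})^{\sqrt t}\le2$ and $\mathbb E[F\mid\mathcal P]=1$. By properties 1 and 2, every $x$ with $F(x)>0$ lies in *exactly* one edge of $S$.

**Claim 4.** *Every resulting $P$ has $\|P-Q\|_1\ge\kappa/3>\epsilon$. Moreover, $\mathcal V\le64\kappa^4/(t|\mathcal E|)$.*

*Proof.* Fix a block and let $\bar F$ be the average of $F$ over $X$. The marginal on $(x,A)$ shows that the $L_1$ distance in this block is at least $1-\bar F$. The test function $1[F(x)>0]\,A\sigma_kY_c$, where $k=k_c(x)$ is the edge of $S$ through $x$, shows that it is at least $\kappa\bar F/2$. One of these two bounds is at least $\kappa/3$.

Given $\mathcal P$, the covariance of $F(x)$ and $F(x')$ is $\prod_I(1+c_I)-1$, where $c_I=\mathbb E[f_I(x)f_I(x')]$. Since $\sum_I|c_I|\le3\sqrt t/a\le1$, its absolute value is at most $2\sum_I|c_I|$. Property 4 and Minkowski's inequality give $\sum_{x'}\operatorname{Cov}(F(x),F(x'))^2\le32t/a^2$. By (7), the first term of $\mathcal V$ is at most
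$$\frac{32t}{a^2|X|}=\frac{32t}{2^{(1-2\beta)h}|\mathcal E|}\le\frac{32\kappa^4}{t|\mathcal E|}.$$

For the second term, let $x=\pi_jk$ and $x'=\pi_{j'}k$. If $1_{k\in S}F(x)F(x')\ne0$, then $k\in S_I$ for a line $I\in\mathcal P$ containing both $j$ and $j'$. The expectation is therefore at most $4/D$ if $j=j'$, and at most $4/(D\sqrt t)$ otherwise. So the second term is at most
$$\frac{\kappa^4|\mathcal E|}{|X|^2}\cdot\frac{32t}{D^2}=\frac{32\kappa^4}{t|\mathcal E|}.\qquad∎$$

**The graph.** Let $\ell=\log|X_j|\le h\dim\mathcal F$. In part 1 we have $\ell\le n^{1/3}\log n$, and in part 2 we have $\ell\le(\log n)^{e+1}$. With $C_\beta=e+2$, we get $\ell\le d/3$ in both cases. Put $G=2^{d-\ell-1}$. The DAG has four groups of nodes.

- Fair bits encode the block, the index $j$, and the point $x\in X_j$. The $\ell$ bits of $x$ are $w$ and the values $y_b(\phi+\phi(j))$ for the nonconstant monomials $\phi\in\mathcal F$.
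- Deterministic nodes compute $w+\lambda j$ for each $\lambda\in\mathbb F$, the bits $y_b(\phi+\phi(j))+\phi(j)$, and the indicators $1[j=l]$ for $l\in\mathbb F$. Each has at most $2s$ parents.
- For each $l\in\mathbb F$, a node $A_l$ has as parents the block, the $\ell$ bits of $x$, and $1[j=l]$. It is $\mathrm{Bern}(F(x)/2)$ if $j=l$, and $0$ otherwise. A chain of OR nodes computes $A$.
- Each $Y_c$ has as parents the block, $A$, and the $\ell$ bits of $\mu$ and $(y_b(\phi))_{b,\phi}$, which identify $k_c(x)$ within its colour class. These bits are already nodes, since $\mu=w+\lambda j$ and $y_b(\phi)=y_b(\phi+\phi(j))+y_b(1)\phi(j)$, where $\lambda$ and $y_b(1)$ are fixed by $c$.

The DAG does not depend on the perturbation and has in-degree at most $d$. Its node values are a one-to-one encoding of the output defined before Lemma 6. It has at most $d+\ell+O(ts)+D\le n$ nodes, and we pad it with isolated fair bits.

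*Proof of Theorem 2.* We have $G|\mathcal E|=2^{d-1}D$. Let
$$m=\left\lfloor\frac{\sqrt{2^{d-1}Dt}}{80\kappa^2}\right\rfloor,$$
which has the order of (6). Claim 4 gives $m^2\mathcal V\le G/100$. By (7), $t/\kappa^4\le n$, so $m\le2^{d/2}n\le G/3$. By Lemma 6, $m$ samples cannot distinguish $Q$ from the random $P$, although every such $P$ is $\epsilon$-far from $Q$. ∎

## 5 A Lower Bound for Bayes Nets of In-Degree Two

We prove Theorem 3(2). The design of Section 4.2 has size superpolynomial in $t$. We replace it by one of polynomial size, built from sets with small intersections as in [NW94]. We make no attempt to optimize the constants.

**The design.** Let $r$ be a multiple of $10$ and $t=2^{r/10}$. By Hoeffding's inequality, a word of $[16]^r$ agrees in more than $r/4$ positions with at most a $1/t$ fraction of all words. So we can greedily pick a set $\mathcal C$ of $t$ words that pairwise agree in at most $r/4$ positions.

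Let $q=2^{66}$. The edges are the matrices $y\in\mathbb F_q^{r\times16}$, coloured by their row sums. For each $j\in\mathcal C$, the edge $y$ contains the point obtained by erasing the entries $(b,j_b)$, $b\in[r]$. We say that this point has *type* $j$. Then $|X|=t|\mathcal E|/q^r$.

**The perturbation.** Choose uniformly and independently a word $i\in\mathcal C$, a vector $z\in\mathbb F_q^r$, and functions $\varphi_{b,l}:\mathbb F_q\to\{\pm1\}$. Let $S$ consist of the matrices with $y_{b,i_b}=z_b$ for all $b$ and $\varphi_{b,l}(y_{b,l})=1$ for all $b,l$. If $x$ has type $j\ne i$ and every unerased entry $y_{b,i_b}$ equals $z_b$, put
$$F(x)=1-\prod_{(b,l)\text{ unerased}}\varphi_{b,l}(y_{b,l}).$$
Otherwise put $F(x)=1$.

Clearly $\mathbb EF(x)=1$. A point of type $i$ lies in at most one edge of $S$, and any other point in an edge of $S$ has $F(x)=0$. So $(F,S)$ is a perturbation. Take
$$\kappa=1,\qquad\alpha=2^{-16r}/t,\qquad W=64/\alpha,\qquad G=Wt|\mathcal E|.$$

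**Indistinguishability.** Distinct points involve distinct products of independent signs, so their $F$-values are uncorrelated. Each has variance at most $q^{-3r/4}$. For $x,x'\in k$, the expectation $\mathbb E[1_{k\in S}F(x)F(x')]$ is $\alpha q^{-r}$ if $x=x'$ and $0$ otherwise. Hence
$$\mathcal V\le\frac{q^{-r/2}+\alpha^2}{t|\mathcal E|}\le\frac{2\alpha^2}{t|\mathcal E|}=\frac{8192}{WG}.$$
So Lemma 6 applies with $m=\lfloor G/1000\rfloor$.

**Distance.** In one of the $W$ factors, consider the event that $x$ has type $i$ and lies in an edge $k=k_c(x)\in S$, with $A=1$ and $Y_c=-\sigma_k$. This event is impossible under $P$, and its expected $Q$-probability is $\alpha/4$. The expected $Q$-probability that it occurs in no factor is thus at most $e^{-16}$. By Markov's inequality, $\|P-Q\|_1>1$ with probability at least $0.99$. So every tester needs more than $m$ samples.

**The graph.** In each factor, fair bits encode the block and the point. Deterministic nodes of in-degree two compute the indicator of every block, every point and every event $x\in k$. This takes $O(G+t|\mathcal E|)$ nodes. Further nodes compute the indicator of every (block, point) pair and every (block, edge) pair.

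Each (block, point) indicator has a child that is $\mathrm{Bern}(F(x)/2)$ when the indicator is on, and $0$ otherwise. A chain of ORs of these children gives $A$. Each (block, edge) indicator has a child, with $A$ as its second parent, that encodes $Y_c$ when the indicator is on and is $0$ otherwise.

The DAG has $O(WG|\mathcal E|)=O(G^2/t)$ nodes. Given $n$, take the largest $r$ for which it fits, and pad with isolated nodes. Increasing $r$ by $10$ multiplies $G$ and $t$ by constants. So $G^2/t=\Theta(n)$ and $t=\Omega(n^{2c})$ for an absolute constant $c>0$. Therefore $m=\Omega(\sqrt{nt})=\Omega(n^{1/2+c})$. ∎

## A Omitted Proofs from Section 3

**Proof of Lemma 1.** Rescale so that $s=1$. Write $K(x,y)=\Phi_0(x)\cdot\Phi_0(y)$ for Euclidean vectors $\Phi_0(x)$. Put $\Phi=\Phi_0-\mathbb E_Q\Phi_0$ and $h(x,y)=\Phi(x)\cdot\Phi(y)$. Then $\|h\|_2\le\|K\|_2$ and $|\mathbb E_P\Phi|^2=\langle f,Kf\rangle$.

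Let $\lambda=10^{-6}$. Take an integer $m\ge2$ with $m\ge C(\|K\|_2+\sqrt{\operatorname{diag}K})$, for a large constant $C$. Then $|\Phi|\le2m/C$, and $w=h^2/m^4$ is at most $\lambda/8$. One *trial* draws samples $X_1,\dots,X_m,Y_1,\dots,Y_m$ and computes
$$T=\frac1{m^2}\sum_{a,b}h(X_a,Y_b),\qquad V=\sum_{a,b}w(X_a,Y_b).$$
It raises an alarm if $T\ge1/4$ or $V\ge\lambda/2$. The tester runs $200$ independent trials and rejects if any raises an alarm.

If $P=Q$, then $\mathbb ET^2=\mathbb EV=\|h\|_2^2/m^2\le C^{-2}$. For large $C$, the tester therefore accepts with probability $0.99$.

Now suppose $|\mathbb E_P\Phi|\ge1$. It suffices to show that a trial raises an alarm with probability at least $1/32$. Let
$$\mathcal G=\{x:m\,\mathbb E_{Y\sim P}w(x,Y)\le\lambda\}.$$

If $P(\mathcal G)<1-1/m$, then some $X_a$ lies outside $\mathcal G$ with probability at least $1/2$. Given such an $X_a$, the sum $\sum_bw(X_a,Y_b)$ has mean $r>\lambda$ and variance at most $\lambda r/8$. By Chebyshev's inequality it is at least $\lambda/2$ with probability at least $1/2$.

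Otherwise, all $2m$ samples lie in $\mathcal G$ with probability at least $1/16$. Condition on this event, under which the samples are independent with law $P(\cdot\mid\mathcal G)$. Under this law, $\mu=\mathbb E\Phi$ has $|\mu|\ge1-4/C$, so $\mathbb ET=|\mu|^2\ge1/2$. Also $m\,\mathbb E_Yw(x,Y)\le2\lambda$ for $x\in\mathcal G$. With $v=\mathbb EV=\mathbb Eh^2/m^2$, we have
$$\operatorname{Var}V\le m^2\,\mathbb Ew^2+2m^3\,\mathbb E_X(\mathbb E_Yw)^2\le5\lambda v,$$
$$\operatorname{Var}T\le v+\frac2m\,\mathbb E(\Phi\cdot\mu)^2\le v+2\sqrt v\,|\mu|^2.$$
The last step holds because $\mathbb E\Phi\Phi^{\top}$ has Frobenius norm $m\sqrt v$. If $v\ge40\lambda$, Chebyshev's inequality gives $V\ge v/2$ with probability at least $1/2$. If $v<40\lambda$, it gives $T\ge|\mu|^2/2$ with probability at least $1-16v-16\sqrt v\ge1/2$. ∎

**Proof of Lemma 2.** Let $\mathcal M(f)=(\mathbb E_Q\max_k|M_kf|^2)^{1/2}$, which is a seminorm. We first show that for any real functions $f_1,\dots,f_r$, with $C=\sum_zf_z\otimes f_z$,
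$$\sum_z\mathcal M(f_z)^2\le\sqrt{B\Lambda}\,\|C\|_2.\tag{9}$$

Take a singular value decomposition $f_z=\sum_js_ju_j(z)e_j$. Here $s_j>0$, the $u_j$ are orthonormal in $\mathbb R^r$, and the $e_j$ are orthonormal in $L^2(Q)$. Then $\|C\|_2^2=\sum_js_j^4$. For complex $\zeta$ with $|\operatorname{Re}\zeta|\le1$, put
$$f_z^\zeta=\sum_js_j^{1+\zeta}u_j(z)e_j,\qquad M_k^\zeta(x,y)=M_k(x,y)^{1+\zeta/2},$$
where zero entries stay zero. The array $U(\zeta)=(M_k^\zeta f_z^\zeta(x))_{z,x,k}$ is bounded and analytic on this strip. Give such arrays the norm defined by $\|U\|^2=\sum_z\mathbb E_x\max_k|U_{z,x,k}|^2$.

If $\operatorname{Re}\zeta=-1$, we bound the maximum by a sum and get
$$\|U(\zeta)\|^2\le\sum_k\sum_j\|M_k^\zeta e_j\|^2\le\sum_k\mathbb E_{x,y}M_k(x,y)\le\Lambda.$$
If $\operatorname{Re}\zeta=1$, Cauchy–Schwarz and $M_k1\le1$ give $|M_k^\zeta g(x)|^2\le\mathbb E_yH(x,y)^2|g(y)|^2$ for all $k$ and $g$. Hence
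$$\|U(\zeta)\|^2\le B\sum_z\|f_z^\zeta\|^2=B\|C\|_2^2.$$
Hadamard's three-lines theorem at $\zeta=0$ now gives (9).

Let $\mathcal K$ be the compact convex set of kernels $K\succeq0$ with $\|K\|_2\le\sqrt{B\Lambda}$. Given a probability vector $(w_z)$, apply (9) to the functions $\sqrt{w_z}f_z$ and take $K$ proportional to the resulting $C$. This shows that some $K\in\mathcal K$ satisfies
$$\sum_zw_z\big(\langle f_z,Kf_z\rangle-\mathcal M(f_z)^2\big)\ge0.$$
By the minimax theorem, one $K\in\mathcal K$ works for all of $f_1,\dots,f_r$. By compactness, one $K_0\in\mathcal K$ satisfies $\mathcal M(f)^2\le\langle f,K_0f\rangle$ for every $f$.

Schur's test gives $M_k^2\preceq M_k$, so $\Gamma=\sum_kM_k$ also satisfies $\mathcal M(f)^2\le\langle f,\Gamma f\rangle$. Let $K$ be twice the parallel sum of $K_0$ and $\Gamma$, that is,
$$\langle f,Kf\rangle=2\min_g\big(\langle g,K_0g\rangle+\langle f-g,\Gamma(f-g)\rangle\big).$$
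Then $0\preceq K\preceq2K_0$ and $K\preceq2\Gamma$. Since $\mathcal M(f)^2\le2\mathcal M(g)^2+2\mathcal M(f-g)^2$ for every $g$, we get $\mathcal M(f)^2\le\langle f,Kf\rangle$. ∎

**Proof of Lemma 3.** (a) Generate both samples coordinate by coordinate from the same uniform variables. Along the $R$-sample, let $T$ be the first $i$ with $\sum_{j\le i}|r_j-r_j'|>1$, or $n+1$ if there is none. The event $i<T$ is determined by $x_{<i}$. So the samples differ with probability at most $\mathbb E_R\sum_{i<T}|r_i-r_i'|+R(T\le n)$. Each of the two terms is at most $\mathbb E_R\min\{1,\sum_i|r_i-r_i'|\}$.

(b) Let $L_i$ be the likelihood ratio $R'/R$ of the first $i$ coordinates, which is a martingale under $R$. Let $T$ be the first $i$ with $L_i\ge2$, or $n$ if there is none. Then
$$d_{TV}(R,R')=\mathbb E_R(1-L_n)_+\le\mathbb E_R|L_T-1|.$$
The martingale $Y_j=\sum_{i\le\min(j,T)}\sqrt{\psi_i}\,(L_i-L_{i-1})$ satisfies
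$$\mathbb E_RY_n^2\le4\,\mathbb E_R\sum_i\psi_i\frac{(r_i-r_i')^2}{r_i(1-r_i)},$$
because $L_{i-1}<2$ for $i\le T$. Since $\psi_i^{-1/2}$ is nondecreasing, summation by parts gives $|L_T-1|\le2\psi_n^{-1/2}\max_j|Y_j|$. The claim follows from Cauchy–Schwarz and Doob's inequality $\mathbb E_R\max_jY_j^2\le4\,\mathbb E_RY_n^2$. ∎
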